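# Exact Distributed Mixed-Integer Linear Programming with a Bounded Core under Gaussian Costs and Elastic Continuous Demand

Claude

*Autonomous unpublished manuscript*

Abstract— **We study Mixed-Integer Linear Programs (MILPs) in which $N$ agents share a fixed number of resources. Suppose that the local problems have bounded size and data, that the costs carry independent Gaussian perturbations of fixed variance, and that the continuous variables make total demand price-elastic in every direction. We prove that, for large $N$ and with any prescribed probability below one, the duality gap is $O(1/N)$ and the perturbed problem reduces exactly to a MILP over a core of agents whose size does not depend on $N$. All other agents follow a common price. Under the same assumptions, best-bound branch-and-bound on the convexified problem needs a bounded number of nodes. We give a distributed algorithm that is exact on every feasible instance and runs over asynchronous, lossy, jointly strongly connected networks. For a fixed price range it uses $O(\log N)$ network-wide sums, and under our assumptions it finds and certifies the bounded core. Examples show that the order $1/N$ is attained, and that the bounds on the gap and on the core fail without continuous variables.**

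## I. Introduction

Many scheduling and control problems involve a large number of agents, each with discrete and continuous decisions, that compete for a few resources. The resulting MILPs are NP-hard, and their data are spread over a network. Scalable methods therefore give up optimality. This paper asks whether that is necessary when the number $N$ of agents is much larger than the number $S$ of resources.

The standard approach convexifies the local sets, restricts the coupling constraints and rounds. It has been developed with dual decomposition [2], [3] and with primal decomposition [4]. Camisa and Notarstefano [1] gave a finite-time version for asynchronous and unreliable networks, in which agents exchange bases of $N(S+1)-S$ constraints. These methods rest on the Shapley–Folkman lemma [5], and their additive error bounds do not vanish as $N$ grows. Vanishing gaps are known for smooth nonconvex problems [6] and for smooth aggregate costs [7], but these results do not cover polyhedral local sets with hard coupling constraints.

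For pure integer problems, Balas and Zemel [8] proposed to optimize only over a *core* of variables with small reduced cost. Random knapsack problems have gap $O(\log^2N/N)$ [9] and can be solved in near-linear expected time [10]. Gap bounds of this order extend to several constraints for suitable random matrices [11]–[13]. They yield branch-and-bound trees of polynomial size, with a degree that grows with $S$ [12]–[14]. Smoothed polynomial bounds for integer programs appear in [15], [16]. If all variables are integer and the coupling coefficients are bounded integers, some optimal solution lies within a distance independent of $N$ of a convexified optimum [17].

We show that continuous variables can make the combinatorial part of the problem *independent of $N$*. The local sets, the real coupling matrices and the resource vector are deterministic, and only the costs receive Gaussian noise. We assume bounded local problems and elastic continuous demand. For binary integer variables, elasticity follows from two deterministic conditions: the convexified coupling constraints can be met with slack proportional to $N$, and the continuous variables can move the resource vector by an amount proportional to $N$ in every direction. For large $N$, the following then hold with any prescribed probability below one.

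1. The duality gap is $O(1/N)$.
2. The exact optimum is found and certified by $O(\log N)$ local solves per agent and a bounded number of MILPs of bounded size. No restriction of the coupling constraints is needed.
3. Best-bound branch-and-bound on the convexified problem has bounded size, for every choice of fractional branching variables.

The algorithm works in the network model of [1], and its messages can be kept to a bounded number of scalars. To our knowledge, no bound of these kinds was known for mixed-integer problems with hard coupling constraints. Optimality always refers to the realized, perturbed costs. The constants can be large, and we have not optimized them.

The main difficulty is that the optimal price depends on all the costs. Only a bounded number of agents are nearly indifferent at that price, so it could fall where too few of them have continuous flexibility. A union bound over prices would lose a factor $\log N$. We avoid this loss by showing that clearing the market barely biases the nearly indifferent agents. Besides the core idea of [8], we use the isolation argument of [15], Esseen's Fourier bound on concentration [18], and a price neighborhood in the spirit of the boxstep method [19].

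Section II introduces the model, and Section III describes the algorithm. Section IV contains the analysis and the main theorem, and Section V gives two examples. All proofs are in the Appendix.

## II. Problem Set-up and Price Responses

Agents $1,\dots,N$ communicate over a directed graph with edge set $\mathcal E^t$ at time $t$. A lost packet or an inactive link is a missing edge.

**Assumption 2.1:** For every $t$, the graph with edge set $\bigcup_{\tau\ge t}\mathcal E^\tau$ is strongly connected. □

The agents must solve

$$
\begin{aligned}
J^\star=\min_{x_1,\dots,x_N}\quad&\sum_{i=1}^N c_i^\top x_i\\
\text{subj. to}\quad&\sum_{i=1}^N A_ix_i\le b,\qquad x_i\in X_i,\quad i=1,\dots,N,
\end{aligned}\tag{1}
$$

where $b\in\mathbb R^S$, $X_i=P_i\cap(\mathbb Z^{Z_i}\times\mathbb R^{R_i})$, and $P_i$ is a polytope. We take (1) to be feasible. Agent $i$ knows $i$, $N$, $b$ and its own data $(c_i,A_i,P_i)$. Arithmetic is exact.

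**Assumption 2.2:** For every $i$:

(a) the rows of $A_i$ have Euclidean norm at most $1$, $\|A_ix\|_\infty\le1/2$ on $X_i$, and $\|b\|_\infty\le N/2$;

(b) $Z_i\le Z$, and every linear image of $\operatorname{conv}(X_i)$ in the plane has at most $K$ vertices. □

Part (a) is a normalization, obtained by scaling the coupling constraints and lowering redundant components of $b$. In part (b), any bound on the number of vertices of $\operatorname{conv}(X_i)$ can serve as $K$.

### A. Preliminaries on Prices and Slices

For nonempty polytopes $Y_i\subseteq\operatorname{conv}(X_i)$, consider the linear program

$$
\mathrm{LP}(Y):\qquad\min\Big\{\sum_i c_i^\top x_i:\ \sum_iA_ix_i\le b,\ x_i\in Y_i\Big\}\tag{2}
$$

and its dual function

$$
q_Y(\lambda)=\sum_i\min_{x\in Y_i}(c_i+A_i^\top\lambda)^\top x-\lambda^\top b.\tag{3}
$$

By linear programming duality, (2) is feasible if and only if $q_Y$ is bounded above on $\mathbb R_+^S$. Its optimal cost is then $\max_{\lambda\ge0}q_Y(\lambda)$. In any optimal primal-dual pair, each $x_i$ attains the corresponding minimum in (3), and the constraints with positive price are tight. When $Y_i=\operatorname{conv}(X_i)$ for all $i$, we write $q$ for the dual function and $J^{\rm LP}$ for the optimal cost. The *duality gap* is $J^\star-J^{\rm LP}$.

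The *response* $x_i(\lambda)$ to a price $\lambda\in\mathbb R^S$ is the lexicographically least minimizer of $(c_i+A_i^\top\lambda)^\top x$ over $X_i$. The *excess demand* $d(\lambda)=\sum_iA_ix_i(\lambda)-b$ is a supergradient of $q$. Distances and balls in price space always refer to the $\ell_1$ norm.

The *slice* $X_i[x]$ is the polytope of points of $X_i$ with the same integer components as $x$. When the price moves from $\lambda$ to $\lambda+h$, adjusting only the continuous variables saves agent $i$ the amount

$$
G_i(\lambda,h)=\max_{x\in X_i[x_i(\lambda)]}\big(c_i+A_i^\top(\lambda+h)\big)^\top\big(x_i(\lambda)-x\big).\tag{4}
$$

We call this the *gain*. By Assumption 2.2, it lies in $[0,\|h\|_1]$ and is $1$-Lipschitz in $h$. It vanishes if $x_i(\lambda)$ is still a minimizer at $\lambda+h$.

### B. Random Costs and Elasticity

In [1], the costs are perturbed to make the convexified solution unique. Here the perturbation plays a quantitative role.

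**Assumption 2.3:** The costs are $c_i=\bar c_i+\epsilon g_i$, where $\epsilon\in(0,1]$ and the $g_i$ are independent standard Gaussian vectors. All other data are deterministic. □

**Assumption 2.4 (Elasticity):** There are $\kappa\in(0,1]$ and a maximizer $\bar\lambda$ of $\mathbb Eq$ on $\mathbb R_+^S$ such that

$$
\sum_i\mathbb E\,G_i(\lambda,h)\ge\kappa N\|h\|_1^2\tag{5}
$$

whenever $\lambda\ge0$, $\|\lambda-\bar\lambda\|_1\le\kappa$ and $\|h\|_1\le\kappa$. □

This is a condition on the population. An individual agent may be purely discrete, or flexible in only one direction.

To give a deterministic criterion, call a slice *extreme* if its integer part is a vertex of the convex hull of all integer parts occurring in $X_i$. If the integer variables are binary or absent, every slice is extreme. Let $\omega_i(u)$ be the maximum of $u^\top A_i(x-x')$ over pairs $x,x'$ in a common extreme slice.

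**Proposition 2.5:** Let Assumptions 2.2 and 2.3 hold. Suppose that, for some $n,M,\alpha>0$:

(i) $Z_i+R_i\le n$, $\|\bar c_i\|_2\le M$, and $\|x\|_2\le M$ on $X_i$, for all $i$;

(ii) some points $z_i\in\operatorname{conv}(X_i)$ satisfy $\sum_iA_iz_i\le b-\alpha N\mathbf 1$;

(iii) $\sum_i\omega_i(u)\ge\alpha N$ whenever $\|u\|_1=1$.

Then Assumption 2.4 holds with $\|\bar\lambda\|_1\le R_0:=M(2M+\sqrt n)/\alpha$ and with $\kappa>0$ depending only on $n,M,\alpha,\epsilon$. □

Condition (iii) allows continuous variables that are switched on and off by binary ones, as in unit commitment. The resulting $\kappa$ is independent of $N$, but it may be exponentially small in $1/\epsilon^2$.

## III. A Distributed Exact Algorithm

Primal decomposition approximates each agent's cost, as a function of its allocation, by cuts. We merge all agents that do not react to small price changes into one block, described by only $2S$ cuts. The remaining agents keep their integrality constraints.

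### A. Aggregated Master Problem

Fix a price $\hat\lambda\ge0$ and a radius $\eta>0$, and put $\hat x_i=x_i(\hat\lambda)$. The *test prices* are $\hat\lambda\pm\eta e_s$, $s=1,\dots,S$, where $e_s$ is a coordinate vector. They may have negative components. The *core* $\mathcal C$ consists of the agents for which $\hat x_i$ fails to be a minimizer at some test price. With

$$
\hat J=\sum_{i\notin\mathcal C}c_i^\top\hat x_i,\qquad\hat y=\sum_{i\notin\mathcal C}A_i\hat x_i,
$$

the *core problem* is

$$
\begin{aligned}
\min_{(x_i)_{i\in\mathcal C},\,y,\,\rho}\quad&\sum_{i\in\mathcal C}c_i^\top x_i+\rho\\
\text{subj. to}\quad&\sum_{i\in\mathcal C}A_ix_i+y\le b,\qquad x_i\in X_i,\quad i\in\mathcal C,\\
&\rho\ge\hat J+\mu^\top(\hat y-y)\quad\text{for every test price }\mu.
\end{aligned}\tag{6}
$$

Here $y$ is the total allocation of the agents outside the core.

**Lemma 3.1:** Problem (6) has an optimal solution. Its optimal cost is at most the cost of any $x$ that satisfies the coupling constraints with $x_i\in X_i$ for $i\in\mathcal C$ and $x_i\in\operatorname{conv}(X_i)$ otherwise. If an optimal solution of (6) has $y=\hat y$, then completing it with $(\hat x_i)_{i\notin\mathcal C}$ gives an optimal solution of (1). □

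### B. Distributed Algorithm: Description and Discussion

Our algorithm, *Distributed Primal Decomposition with Core Reduction* (DiP-CORE-MILP), first finds an approximate dual optimum. It then enlarges $\eta$ until Lemma 3.1 certifies optimality. A *sweep* is an operation that adds up, or lists, one contribution from each agent. The parameter $R\ge1$ is a bound on the prices to be searched.

---

**Distributed Algorithm** DiP-CORE-MILP

**Price search:** Run $\lceil2S^2\ln(2RS^2N^2)\rceil$ steps of the ellipsoid method to maximize $q$ on $[0,R]^S$, using bisection if $S=1$. Each evaluation of $(q,d)$ takes one sweep. Let $\hat\lambda$ be the best point found, and set $\hat x_i=x_i(\hat\lambda)$.

**Core search:** For $\eta=1/N,\,2/N,\,4/N,\dots$, while $\eta\le1$:

- **Test** locally whether $\hat x_i$ is a minimizer at all test prices.
- **Sweep** to compute $(\hat J,\hat y)$ and to list the data of the core agents.
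- **Solve** (6). If $y=\hat y$, stop. Core agents take their part of its solution, and the others take $\hat x_i$.

**Fallback:** List all data in one sweep and solve (1).

---

For a concave function bounded in absolute value by $V$ on a cube in $\mathbb R^S$, the ellipsoid method has error at most $2V\sqrt S\,e^{-t/(2S^2)}$ after $t\ge S^2\ln S$ steps [20, Theorem 2.4]. Under Assumption 2.2 this applies to $q-q(0)$ with $V=RSN$. Thus $q(\hat\lambda)$ is within $1/N$ of the maximum on the cube.

The algorithm does not need to know $\kappa$ or $\epsilon$. Unless the fallback is reached, only core agents transmit their problem data.

### C. Routine for Sweeps

Choose a batch size $w\in\{1,\dots,N\}$ and divide the agents by index into $\lceil N/w\rceil$ batches. Each agent repeatedly broadcasts a record with three parts: a counter identifying the sweep and batch, the state of the algorithm including partial sums, and a table of contributions from the current batch. All agents use the same deterministic solvers and the following rules.

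1. Adopt any received record with a larger counter. If the counters agree, merge the tables.
2. If you belong to the current batch, enter your contribution.
3. If the table is complete, fold it into the state and perform any step of the algorithm that is now due. Then clear the table and increment the counter.

**Proposition 3.2:** Under Assumption 2.1, DiP-CORE-MILP solves every feasible instance of (1) exactly, in finite time and with $O(S^2\log(2RSN))$ sweeps. Before the fallback, a message contains $O(S^2+wS)$ scalars and the data of core agents. If information can always travel from any agent to all others within $D$ rounds, each sweep takes at most $2D\lceil N/w\rceil$ rounds. □

With $w=N$, messages grow linearly in $N$, as in [1], and a sweep takes $O(D)$ rounds. With $w=1$, sweeps are slower, but the number of scalars in a message depends only on $S$ and on the core.

## IV. Analysis of DiP-CORE-MILP

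Assumptions 2.2–2.4 hold throughout this section. Fix a failure probability $\delta\in(0,1)$ and define

$$
\nu=\frac{(S+Z)K}{\epsilon},\qquad\beta=\frac{64\nu}{\kappa},\qquad L=32S\ln\beta+4\ln\frac1\delta.\tag{7}
$$

None of these expressions involves $N$.

The *reduced cost* of $x$ at $\lambda$ is $(c_i+A_i^\top\lambda)^\top(x-x_i(\lambda))$. Agent $i$ is *$\eta$-sensitive at $\lambda$* if either of the following holds:

- $x_i(\lambda)$ fails to be a minimizer at some price within distance $\eta$ of $\lambda$;
- some point of $X_i$ outside the slice of $x_i(\lambda)$ has reduced cost at most $\eta$.

The set of sensitive agents grows with $\eta$. A price $\lambda$ is *$\eta$-regular* if at most $2\nu N\eta$ agents are $\eta$-sensitive and

$$
\sum_iG_i(\lambda,h)\ge\frac{\kappa N\eta^2}{4}\qquad\text{whenever }\|h\|_1=\eta.
$$

A price $\lambda\ge0$ is *$r$-balanced* if $d_s(\lambda)\le r$ for all $s$, and $d_s(\lambda)\ge-r$ whenever $\lambda_s>0$.

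A price chosen in advance is usually regular, even at scales of order $1/N$.

**Lemma 4.1:** Fix $\lambda\ge0$ with $\|\lambda-\bar\lambda\|_1\le\kappa$, and let $0<\eta\le\kappa$. Each agent is $\eta$-sensitive at $\lambda$ with probability at most $\nu\eta$. The probability that $\lambda$ is not $\eta$-regular is at most $\beta^Se^{-\kappa N\eta/8}$. □

The next lemma is deterministic. It says that the continuous variables absorb arbitrary changes to a few agents with only a small change in price.

**Lemma 4.2:** Let $\lambda$ be $r$-balanced and $\eta$-regular. Let $Y_i\subseteq\operatorname{conv}(X_i)$ be nonempty polytopes, all but at most $m$ of which contain $X_i[x_i(\lambda)]$. If $r+2m<\kappa N\eta/4$, then

$$
q_Y(\mu)\le q_Y(\lambda)-\Big(\frac{\kappa N\eta}{4}-r-2m\Big)\eta\tag{8}
$$

for all $\mu\ge0$ with $\|\mu-\lambda\|_1\ge\eta$. Consequently, $\mathrm{LP}(Y)$ is feasible and its dual optima lie at distance less than $\eta$ from $\lambda$. □

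We need a price that is balanced and regular at once. For $j=0,1,2,3$, put

$$
\eta_j=\frac{8L\beta^j}{\kappa N},\qquad k_j=2\nu N\eta_j=\frac{\beta^{j+1}L}{4}.\tag{9}
$$

These scales satisfy $\kappa N\eta_{j+1}/4=8k_j$.

**Proposition 4.3:** Let $N\ge\beta^6L$. With probability at least $1-\delta$, there is a price $\lambda^\circ\ge0$ within distance $\kappa$ of $\bar\lambda$ that is $k_0$-balanced and $\eta_j$-regular for $j=0,1,2,3$, and at which every agent has a unique minimizer. □

The reason is a cancellation. When $s$ prices are positive, about $N^{s/2}$ points of a grid of mesh $1/N$ are candidates for the optimal price. Even after we reveal everything about the sensitive agents, a given candidate is balanced with probability only about $N^{-s/2}$.

### A. Main Result

By *best-bound branch-and-bound* we mean the following method. A node imposes bounds on integer variables. Its relaxation is (2), with $Y_i$ the convex hull of the points of $X_i$ that meet these bounds. The method selects an open node of least relaxed cost, prunes in the usual way, and branches on any integer variable that is fractional in the relaxed solution.

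**Theorem 4.4:** Let Assumptions 2.2–2.4 hold, let $\beta$ and $L$ be as in (7), and let $N\ge\beta^6L$. With probability at least $1-\delta$, all of the following hold.

(i) The duality gap satisfies $J^\star-J^{\rm LP}\le\beta^3L^2/N$.

(ii) Under Assumption 2.1 and for $R\ge\|\bar\lambda\|_\infty+1$, DiP-CORE-MILP returns an optimal solution of (1) without reaching the fallback. It solves at most $\log_2(\beta^3L)$ core problems, each involving at most $\beta^4L$ agents.

(iii) There is a set of at most $\beta^3L$ agents that owns every variable on which best-bound branch-and-bound branches. If each integer variable ranges over at most $U$ consecutive values, the tree has fewer than $2U^{Z\beta^3L}$ nodes. □

The core size is polynomial in $S,Z,K,1/\epsilon,1/\kappa$ and logarithmic in $1/\delta$. Combining the theorem with Proposition 2.5 gives a statement whose hypotheses, apart from the noise, are deterministic.

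**Corollary 4.5:** Fix $S,K,n,M,\alpha,\epsilon,\delta$. There is a constant $C$ with the following property. Let $N\ge C$, and let Assumptions 2.1–2.3 and conditions (i)–(iii) of Proposition 2.5 hold. Then, with probability at least $1-\delta$:

- the duality gap is at most $C/N$;
- best-bound branch-and-bound has at most $C$ nodes;
- DiP-CORE-MILP, with $R=R_0+1$, finds the optimum using at most $C\log N$ local solves per agent and at most $C$ core problems with at most $C$ agents each. □

If each $X_i$ is $\{0,1\}$ or $[0,1]$, the second statement concerns ordinary LP-based branch-and-bound.

## V. Examples

The first example shows that the order $1/N$ cannot be improved, and that it depends on the continuous variables.

**Proposition 5.1:** Let $N$ be even, let the costs be independent $\mathcal N(-1,\epsilon^2)$ variables with fixed $\epsilon\in(0,1]$, and impose $\frac12\sum_ix_i\le(N+1)/4$.

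(i) If half of the sets $X_i$ are $\{0,1\}$ and half are $[0,1]$, then Proposition 2.5 applies. For large $N$, the gap is at least $\epsilon/(8N)$ with probability at least $1/3$.

(ii) If all sets are $\{0,1\}$, the gap is at least $1/4$ with probability tending to one. □

In case (i), the fractional agent is binary with probability $1/2$. Rounding it down, as the method of [1] does here, then loses about $1/2$ however large $N$ is.

The second example shows that, without condition (iii) of Proposition 2.5, a bounded core need not exist for any price.

**Proposition 5.2:** Let $N$ be a multiple of $4$ and $\theta=1/(100\sqrt N)$. Take two groups $I_1,I_2$ of $N/2$ binary agents, with independent costs distributed as $\mathcal N(-1,1)$ and $\mathcal N(0,1)$, respectively. Impose

$$
\sum_{i\in I_1}x_i+\theta\sum_{i\in I_2}x_i\le\frac{(1+\theta)N}{4}+\frac12.
$$

For large $N$, with probability at least $3/4$, every optimal solution differs from $(x_i(\lambda))_i$ in more than $\sqrt N/10^4$ agents, for every $\lambda\ge0$. □

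After the constraint is halved, this instance meets all the other hypotheses of Proposition 2.5.

## VI. Conclusions

With Gaussian cost perturbations, bounded local problems and elastic continuous demand, a constraint-coupled MILP reduces with probability $1-\delta$ to a price computation and a MILP over a bounded number of agents. An aggregated primal decomposition finds and certifies this reduction over unreliable networks. Two questions remain open: the best dependence of the core size on the parameters, and what happens when the continuous variables span only some resource directions.

## Appendix

### A. Proof of Proposition 2.5

In this proof, constants are positive and depend only on $n,M,\alpha,\epsilon$.

For $\lambda\ge0$, conditions (i) and (ii) give $\mathbb Eq(\lambda)\le NM^2-\alpha N\|\lambda\|_1$, while $\mathbb Eq(0)\ge-NM(M+\sqrt n)$. Hence a maximizer $\bar\lambda$ exists and $\|\bar\lambda\|_1\le R_0$.

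Fix $\|\lambda\|_1\le R_0+1$, $\|u\|_1=1$ and $t\in(0,1]$. Since $\omega_i(u)\le1$, at least $\alpha N/2$ agents have $\omega_i(u)\ge\alpha/2$. It suffices to show, for each of them, that $\mathbb EG_i(\lambda,tu)$ is at least a constant times $t^2$.

Choose an extreme slice attaining $\omega_i(u)$. Let $z$ be its integer part and $Q$ the polytope of its continuous parts. Let $a$ be the continuous part of $A_i^\top u$, so that $\alpha/(4M)\le\|a\|_2\le1$. Split $c_i+A_i^\top\lambda$ into its integer and continuous parts $(g',g'')$. They are independent Gaussian vectors whose means are bounded by a constant. Put $H=16M/\alpha$ and $B=H+2$.

Because the slice is extreme, some vector $p$ satisfies $p^\top(z'-z)\ge1$ for all other integer parts $z'$ in $X_i$. Only finitely many sets of integer parts are compatible with (i), so $\|p\|_2$ can be bounded by a constant. The event

$$
\|g'-(2MB+2M+1)p\|_2\le1
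$$

has at least constant probability. On this event, the response lies in the chosen slice whenever $\|g''\|_2\le B$. If there are no integer variables, no such event is needed.

Write $g''=g_0+sa$ with $g_0\perp a$, and consider $\|g_0\|_2\le1$. Let $\zeta(s)$ be the value of $a^\top x$ at a minimizer of $(g_0+sa)^\top x$ over $Q$. The function $\zeta$ is nonincreasing, and it is almost everywhere the derivative of the minimum value. When the response lies in the chosen slice, we therefore have, for almost every $s$,

$$
G_i(\lambda,tu)=\int_0^t\big(\zeta(s)-\zeta(s+\tau)\big)\,d\tau.
$$

Optimality gives $\zeta(H)\le\min_Qa^\top x+2M/H$ and $\zeta(-H)\ge\max_Qa^\top x-2M/H$. Thus $\zeta(-H)-\zeta(H)\ge\alpha/4$. For $0\le\tau\le1$,

$$
\int_{-H-1}^{H}\big(\zeta(s)-\zeta(s+\tau)\big)\,ds=\int_{-H-1}^{-H-1+\tau}\zeta-\int_H^{H+\tau}\zeta\ \ge\ \frac{\alpha\tau}{4}.
$$

So the gain integrates to at least $\alpha t^2/8$ over $s\in[-H-1,H]$. The cylinder described by these $s$ and by $\|g_0\|_2\le1$ lies in $\{\|g''\|_2\le B\}$. There the density of $g''$ is bounded below by a constant, and so is the Jacobian $\|a\|_2$. Integrating over $g_0$ completes the proof. ∎

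### B. Proofs of Lemma 3.1 and Proposition 3.2

*Lemma 3.1.* For a given $y$, the least feasible $\rho$ is

$$
\rho(y)=\hat J+\hat\lambda^\top(\hat y-y)+\eta\|\hat y-y\|_\infty.\tag{10}
$$

Problem (6) is feasible and $y$ is bounded above on its feasible set. Since $\hat\lambda\ge0$, the objective is coercive there, so an optimum exists.

Given $x$ as in the statement, set $y=\sum_{i\notin\mathcal C}A_ix_i$ and $\rho=\sum_{i\notin\mathcal C}c_i^\top x_i$. Each cut holds, because outside the core $\hat x_i$ minimizes over $\operatorname{conv}(X_i)$ at each test price. This proves the cost bound. In particular, the optimal cost of (6) is at most $J^\star$. If an optimal solution has $y=\hat y$, then $\rho=\hat J$, and its completion is feasible for (1) with the same cost. ∎

*Proposition 3.2.* Contributions are deterministic functions of the state. By induction, records with the same counter have the same state.

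Under Assumption 2.1, any nonempty proper subset of agents has an outgoing edge at some later time, so repeatedly forwarded information reaches everyone. Suppose that the largest counter stopped increasing before termination. It would reach every member of its batch, their entries would spread, and some table would become complete. This is a contradiction. The same two dissemination steps show that each batch takes at most $2D$ rounds.

There are at most $\log_2N+2$ sweeps after the price search. Apart from core data, the state consists of an ellipsoid and $O(S)$ further scalars. Exactness follows from Lemma 3.1 or from the fallback. ∎

### C. Proof of Lemma 4.1

Fix an agent and a vector $a$ with $0<\|a\|_2\le1$. Write $c_i+A_i^\top\lambda=g_0+ta$ with $g_0\perp a$, and condition on $g_0$. Then $t$ has density at most $1/(\epsilon\sqrt{2\pi})$. By Assumption 2.2(b), the function $s\mapsto\min_{x\in X_i}(g_0+sa)^\top x$ has fewer than $K$ breakpoints. Except with probability $K\eta/\epsilon$, all of them are more than $\eta$ away from $t$. In that case $x_i(\lambda)$ remains a minimizer for $|s-t|\le\eta'$, for some $\eta'>\eta$.

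Apply this to the nonzero rows of $A_i$ and to the coordinate vectors of the integer variables. Outside the exceptional events, the rows show that $x_i(\lambda)$ is a minimizer at $\lambda\pm\eta e_s$ for every $s$, hence on the whole ball. The coordinate vectors show that changing an integer component costs at least $\eta'>\eta$. Thus the agent is sensitive with probability at most $\nu\eta$.

By Chernoff's inequality, more than $2\nu N\eta$ agents are sensitive with probability at most $e^{-\nu N\eta/3}$. For a fixed $h$ with $\|h\|_1=\eta$, the variables $G_i(\lambda,h)/\eta$ are independent, lie in $[0,1]$, and have total mean at least $\kappa N\eta$. Hence

$$
\mathbb P\Big(\sum_iG_i(\lambda,h)<\kappa N\eta^2/2\Big)\le e^{-\kappa N\eta/8}.
$$

The sphere $\|h\|_1=\eta$ has a net of radius $\kappa\eta/(8\nu)$ with at most $(1+16\nu/\kappa)^S$ points. Insensitive agents have zero gain on this sphere. If at most $2\nu N\eta$ agents are sensitive, passing from a net point to a nearby $h$ therefore changes the total gain by at most $\kappa N\eta^2/4$. A union bound finishes the proof, since $1+(1+16\nu/\kappa)^S\le\beta^S$. ∎

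### D. Proof of Lemma 4.2

Let $\|h\|_1=\eta$ and $\lambda+h\ge0$, and write $\bar x_i=x_i(\lambda)$. Consider the change in the $i$th minimum in (3) when the price moves from $\lambda$ to $\lambda+h$.

If $Y_i\supseteq X_i[\bar x_i]$, the change is at most $h^\top A_i\bar x_i-G_i(\lambda,h)$. Otherwise, evaluate at a point of $Y_i$ that is optimal at $\lambda$. This bounds the change by

$$
h^\top A_i\bar x_i+\eta\le h^\top A_i\bar x_i-G_i(\lambda,h)+2\eta.
$$

Moreover $h^\top d(\lambda)\le r\eta$, because $h_s<0$ implies $\lambda_s>0$. Summing over agents gives (8) at distance exactly $\eta$. Concavity extends it to larger distances. Thus $q_Y$ attains its maximum, and does so only inside the open ball. Duality gives feasibility. ∎

### E. Proof of Proposition 4.3

We first prove a version of Esseen's inequality [18].

**Lemma A.1:** Let $\xi_i\in\mathbb R^s$ be independent with $\|\xi_i\|_\infty\le1/2$. Suppose that $\sum_i\operatorname{Var}(u^\top\xi_i)\ge v\|u\|_1^2$ for all $u$, where $v>0$. Then, for all $y\in\mathbb R^s$ and $r\ge1$,

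$$
\mathbb P\Big(\Big\|\sum_i\xi_i-y\Big\|_\infty\le r\Big)\le\Big(\frac{4sr}{\sqrt v}\Big)^s.\qquad\square
$$

*Proof.* Put $a=sr$. The density $a(1-a|t|)_+$ has characteristic function $\big(\sin(x/2a)/(x/2a)\big)^2$, which is nonnegative and exceeds $0.9$ for $|x|\le a$. Taking products over coordinates bounds the probability by

$$
(a/0.9)^s\int_{\|t\|_\infty\le1/a}\prod_i|\phi_i(t)|\,dt,
$$

where $\phi_i$ is the characteristic function of $\xi_i$. On this domain $\|t\|_1\le1$. Let $\xi_i'$ be an independent copy of $\xi_i$. Since $\cos x\le1-x^2/3$ on $[-1,1]$,

$$
|\phi_i(t)|^2=\mathbb E\cos\big(t^\top(\xi_i-\xi_i')\big)\le\exp\big(-\tfrac23\operatorname{Var}(t^\top\xi_i)\big).
$$

The integral is therefore at most $\int e^{-v\|t\|_2^2/3}dt=(3\pi/v)^{s/2}$, and $\sqrt{3\pi}/0.9<4$. ∎

We will also use the following fact, obtained by combining a strict and a weak optimality inequality.

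**(U)** If an agent has a unique minimizer at $\lambda$ and is not $\eta$-sensitive there, then that point is its unique minimizer over $\operatorname{conv}(X_i)$ throughout the open ball of radius $\eta$ around $\lambda$.

Put $\bar\eta=8\sqrt{L/N}/\kappa$. From $\beta\ge64S/(\kappa\epsilon)$ and $N\ge\beta^6L$ we get

$$
\eta_0\le\bar\eta\le\kappa/2,\qquad\eta_3\le\nu\eta_3\le\kappa^2\epsilon^2.
$$

*Step 1: localization.* At any fixed price the responses are almost surely unique, so $\nabla\mathbb Eq=\mathbb Ed$. Optimality of $\bar\lambda$ gives $\mathbb Ed_s(\bar\lambda)\le0$, with equality when $\bar\lambda_s>0$. By Hoeffding's inequality, $\bar\lambda$ is $\sqrt{NL}$-balanced except with probability $2Se^{-2L}$. By Lemma 4.1, it is $\bar\eta$-regular except with probability $\beta^Se^{-L}$. These probabilities sum to at most $\delta/2$.

Outside these events, Lemma 4.2 applies with $Y_i=\operatorname{conv}(X_i)$ and $m=0$, because $\kappa N\bar\eta/4=2\sqrt{NL}$. Hence $q$ has a maximizer $\lambda^\star$ within distance $\bar\eta$ of $\bar\lambda$.

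*Step 2: rounding the price.* Let $\mathcal G$ be the set of nonnegative points of $(\eta_0/S)\mathbb Z^S$ within distance $2\bar\eta$ of $\bar\lambda$. Almost surely, all minimizers at points of $\mathcal G$ are unique. Round each coordinate of $\lambda^\star$ down to obtain $\lambda^\circ\in\mathcal G$. Then $\|\lambda^\circ-\lambda^\star\|_1<\eta_0$, and $\lambda_s^\circ>0$ implies $\lambda_s^\star>0$.

Let $k$ be the number of $\eta_0$-sensitive agents at $\lambda^\circ$. By (U), an optimal solution of the convexified problem agrees with the responses to $\lambda^\circ$ on all other agents. Feasibility and complementary slackness then show that $\lambda^\circ$ is $k$-balanced. If $\lambda^\circ$ is regular at all four scales, then $k\le k_0$ and we are done.

For $\mu\in\mathcal G$, let $T_\mu$ be the set of $\eta_3$-sensitive agents. Call $\mu$ *bad* if it is $|T_\mu|$-balanced but fails to be regular at one of the four scales. It remains to show that a bad point exists with probability at most $\delta/2$.

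*Step 3: elasticity forces fluctuations.* Fix $\mu\in\mathcal G$ and $\|u\|_1=1$, and let $\varphi(t)=\mathbb Eq(\mu+tu)$. This function is smooth because the costs are Gaussian. By (4),

$$
q(\mu+tu)\le q(\mu)+t\,u^\top d(\mu)-\sum_iG_i(\mu,tu).
$$

Taking expectations and using (5) gives $\varphi''(0)\le-2\kappa N$.

Put $\xi_i=A_ix_i(\mu)$. Moving the price by $tu$ shifts the mean of $c_i+A_i^\top\mu$ by $tA_i^\top u$. Differentiating the Gaussian density in $\varphi'(t)=u^\top\mathbb Ed(\mu+tu)$ yields

$$
\varphi''(0)=\frac1\epsilon\sum_i\operatorname{Cov}\big(u^\top\xi_i,\ u^\top A_ig_i\big).
$$

Since $\|A_i^\top u\|_2\le1$, the Cauchy–Schwarz inequality gives $\sum_i\sqrt{\operatorname{Var}(u^\top\xi_i)}\ge2\kappa\epsilon N$. A second application gives

$$
\sum_i\operatorname{Var}(u^\top\xi_i)\ge4v,\qquad v:=\kappa^2\epsilon^2N.\tag{11}
$$

*Step 4: conditioning on the sensitive agents.* Write $T=T_\mu$, and condition on $T$ and $(c_i)_{i\in T}$. This determines regularity at all four scales, since the other agents are insensitive and have zero gain at those scales. The remaining costs are still independent. Each is conditioned on an event of probability at least $1-\nu\eta_3$.

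If a random variable $W$ has range at most $1$, then $\operatorname{Var}W\le\operatorname{Var}(W\mid E)+\mathbb P(E^c)$, as one sees by centering $W$ at $\mathbb E[W\mid E]$. Also $\operatorname{Var}W\le1/4$. By (11), the conditional variances of $u^\top\xi_i$ for $i\notin T$ therefore sum to at least

$$
4v-N\nu\eta_3-|T|/4\ge3v-|T|/4.
$$

Let $s$ be the number of positive coordinates of $\mu$. Being $|T|$-balanced confines these $s$ coordinates of $\sum_{i\notin T}\xi_i$ to a cube of half-width $|T|$. If $|T|\le8v$ and $s\ge1$, Lemma A.1 gives

$$
\mathbb P\big(\mu\text{ is }|T|\text{-balanced}\ \big|\ T,(c_i)_{i\in T}\big)\le\Big(\frac{4S(|T|+1)}{\kappa\epsilon\sqrt N}\Big)^s.\tag{12}
$$

In the other cases the right side is at least $1$, so (12) always holds.

*Step 5: summation.* A sum $W$ of independent Bernoulli variables satisfies $\mathbb EW^p\le(\mathbb EW+p)^p$ for positive integers $p$. Since $\mathbb E|T|\le\beta^4L/8$, we get $\mathbb E(|T|+1)^{2S}\le(\beta^4L)^{2S}$. By Lemma 4.1, regularity fails at some scale with probability at most $4\beta^Se^{-L}$. Combining these bounds with (12) by Cauchy–Schwarz,

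$$
\mathbb P(\mu\text{ is bad})\le N^{-s/2}\Big(\frac{4S\beta^4L}{\kappa\epsilon}\Big)^S\,2\beta^{S/2}e^{-L/2}.
$$

There are $2^S$ possible supports. The number of points of $\mathcal G$ with a given support of size $s$ is at most $(4S\bar\eta/\eta_0+1)^s\le(5S\sqrt N)^s$. The powers of $N$ cancel, and

$$
\mathbb P(\text{some point is bad})\le2\Big(\frac{40S^2\beta^{9/2}L}{\kappa\epsilon}\Big)^Se^{-L/2}\le\tfrac12\beta^{8S}e^{-L/4}=\frac\delta2.
$$

Here we used $40S^2/(\kappa\epsilon)\le\beta^2/100$ and $L^S\le(4S)^Se^{L/4}\le\beta^Se^{L/4}$. ∎

### F. Proof of Theorem 4.4

Work on the event of Proposition 4.3. Put $\bar x_i=x_i(\lambda^\circ)$, and let $r_i(x)\ge0$ denote the reduced cost at $\lambda^\circ$ of $x\in\operatorname{conv}(X_i)$.

*Part (i).* Apply Lemma 4.2 at $\lambda^\circ$ with $Y_i=X_i[\bar x_i]$, $m=0$ and radius $\eta_1$. This is allowed because $k_0<8k_0=\kappa N\eta_1/4$. So $\mathrm{LP}(Y)$ is feasible and has a dual optimum $\mu$ within distance $\eta_1$ of $\lambda^\circ$. Its solutions are feasible for (1). Evaluating (3) at $\bar x$ gives

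$$
J^\star\le q_Y(\mu)\le q(\lambda^\circ)+(\mu-\lambda^\circ)^\top d(\lambda^\circ)\le q(\lambda^\circ)+k_0\eta_1.\tag{13}
$$

Now $q(\lambda^\circ)\le J^{\rm LP}$ and $k_0\eta_1=2\beta^2L^2/(\kappa N)\le\beta^3L^2/N$.

The other two parts use the following claim.

*Claim.* Let each $Y_i$ be the convex hull of a nonempty union of slices. Suppose that some points $x_i\in Y_i$ satisfy $\sum_ir_i(x_i)\le k_0\eta_1$. Then $\mathrm{LP}(Y)$ is feasible and has a dual optimum at distance less than $\eta_2$ from $\lambda^\circ$.

To see this, suppose that $Y_i$ does not contain $X_i[\bar x_i]$. Then either $i$ is $\eta_1$-sensitive, or $r_i>\eta_1$ throughout $Y_i$. There are at most $m=k_1+k_0$ such agents. Since $k_0+2m<8k_1=\kappa N\eta_2/4$, Lemma 4.2 proves the claim.

*Part (ii).* Since $\lambda^\circ\in[0,R]^S$, we have $q(\hat\lambda)\ge q(\lambda^\circ)-1/N$. By (8), any nonnegative price at distance at least $\eta_1$ from $\lambda^\circ$ has dual value at most $q(\lambda^\circ)-7k_0\eta_1$, which is less than $q(\lambda^\circ)-1/N$. Hence $\|\hat\lambda-\lambda^\circ\|_1<\eta_1$.

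For any radius $\eta<4\eta_2$, the price $\hat\lambda$ and all test prices lie in the open ball of radius $\eta_3$ around $\lambda^\circ$. By (U), every core agent is then $\eta_3$-sensitive at $\lambda^\circ$. Thus $|\mathcal C|\le k_3\le\beta^4L$.

The list of radii contains one in $[2\eta_2,4\eta_2)$, since $1/N\le\eta_2$ and $4\eta_2\le1$. It is reached within $\log_2(\beta^3L)$ tests. We show that the algorithm stops at this radius $\eta$ if it has not stopped earlier.

Take any optimal solution of (6), with cost $\Phi$, and set $x_i=\hat x_i$ outside the core. For every $\mu\ge0$, equation (10), Hölder's inequality and the coupling constraint of (6) give

$$
\Phi\ge\sum_{i=1}^N(c_i+A_i^\top\mu)^\top x_i-\mu^\top b+\big(\eta-\|\mu-\hat\lambda\|_1\big)\|\hat y-y\|_\infty.\tag{14}
$$

With $\mu=\lambda^\circ$, this yields $\Phi\ge q(\lambda^\circ)+\sum_ir_i(x_i)$. Since $\Phi\le J^\star$, inequality (13) gives $\sum_ir_i(x_i)\le k_0\eta_1$.

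Apply the claim with $Y_i=X_i[x_i]$ in the core and $Y_i=\operatorname{conv}(X_i)$ elsewhere. It provides a dual optimum $\mu$ with $\|\mu-\hat\lambda\|_1<\eta_1+\eta_2\le\eta$. Lemma 3.1, applied to an optimal solution of $\mathrm{LP}(Y)$, gives $\Phi\le q_Y(\mu)$. On the other hand, (14) gives

$$
\Phi\ge q_Y(\mu)+\big(\eta-\|\mu-\hat\lambda\|_1\big)\|\hat y-y\|_\infty.
$$

Therefore $y=\hat y$, and the algorithm stops with an optimal solution.

*Part (iii).* Let $T$ be the set of $\eta_2$-sensitive agents at $\lambda^\circ$, so $|T|\le k_2\le\beta^3L$. As in [14], best-bound selection branches only at nodes of relaxed cost at most $J^\star$. Indeed, until an optimal solution is found, some open node contains one, and afterwards nodes of larger cost are pruned.

Consider a node selected for branching, and suppose inductively that all earlier branching concerned agents in $T$. Its relaxed solution $x$ satisfies

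$$
\sum_ir_i(x_i)\le\sum_ic_i^\top x_i-q(\lambda^\circ)\le k_0\eta_1
$$

by (13). By the claim, the node has a dual optimum at distance less than $\eta_2$ from $\lambda^\circ$. For $i\notin T$ we have $Y_i=\operatorname{conv}(X_i)$, so duality and (U) give $x_i=\bar x_i$. Every fractional integer variable therefore belongs to an agent in $T$, which completes the induction.

The leaves partition the integer box of these at most $Z|T|$ variables into nonempty boxes. Hence there are at most $U^{Z|T|}$ leaves. ∎

### G. Proofs of Propositions 5.1 and 5.2

*Proposition 5.1.* In case (i), Proposition 2.5 applies with $n=M=1$ and $\alpha=1/4$.

Let $j$ be the agent with the $(N/2+1)$th smallest cost. Then $c_j\to-1$ in probability. When $c_j<0$, the relaxed optimum $x^{\rm LP}$ equals $1$ on cheaper agents, $1/2$ on $j$, and $0$ elsewhere. For a feasible $x$ with slack $s=(N+1)/2-\sum_ix_i$,

$$
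\sum_ic_ix_i-J^{\rm LP}=\sum_{i\ne j}|c_i-c_j|\,|x_i-x_i^{\rm LP}|+|c_j|s.
$$

If all agents are binary, then $s\ge1/2$, which proves (ii).

If $j$ is binary, then $s+\sum_{i\ne j}|x_i-x_i^{\rm LP}|\ge1/2$. The gap is then at least $\frac12\min\{\Delta,|c_j|\}$, where $\Delta=\min_{i\ne j}|c_i-c_j|$. For $\Delta\le t$ to hold, some $c_i$ must fall in one of two intervals of length $t$ determined by the other costs. Hence $\mathbb P(\Delta\le t)\le Nt/\epsilon$. In case (i), agent $j$ is binary with probability $1/2$, independently of the ordered costs. Taking $t=\epsilon/(4N)$ gives the claimed gap with probability at least $3/8-o(1)$. ∎

*Proposition 5.2.* Let $n_g(\lambda)$ count the agents of $I_g$ whose response is $1$, and put $m=\sqrt N/10^4$. The binomial variables $n_2(0)-n_2(1/2)$ and $n_2(0)-n_2(3/2)$ have means approximately $0.001\sqrt N$ and $0.003\sqrt N$. By Chebyshev's inequality, with probability at least $7/8-o(1)$,

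$$
n_1(\tfrac12)\ge0.3N,\qquad n_1(\tfrac32)\le0.2N,\qquad|n_2(0)-N/4|\le\sqrt N,
$$

$$
m<n_2(0)-n_2(\tfrac12)\le n_2(0)-n_2(\tfrac32)\le\sqrt N.
$$

Let $N$ be large, and suppose that a feasible $x$ differs from the responses to $\lambda$ in at most $m$ agents. We show that $x$ is not optimal.

- The case $\lambda<1/2$ is impossible, because the load would be at least $0.3N-m$.
- If $\lambda>3/2$, the slack exceeds $1$ and some agent of $I_1$ with negative cost is unselected. Selecting it improves $x$.
- If $1/2\le\lambda\le3/2$, the number of selected agents in $I_2$ is within $3\sqrt N$ of $N/4$. The slack is then within $0.03$ of an odd multiple of $1/2$, so it exceeds $\theta$. Some agent of $I_2$ with cost in $[-\theta/2,0)$ is unselected, and selecting it improves $x$. ∎
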